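# How Far the BDFKK Chirp Rates Can Go Beyond the Square-Root Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixon's version of the restricted isometry construction of Bourgain, Dilworth, Ford, Konyagin and Kutzarova (BDFKK) uses a particular set of about $p^\alpha$ chirp rates, where $\alpha=1/(2m(4m-1))$. His analysis reaches sparsity $p^{1/2+\epsilon_0}$ only for $\epsilon_0<\alpha/8$. We determine what these rates can deliver when $m$ is large and fixed and $p\to\infty$. There are three contributions: (i) we observe that no choice of frequencies with unbounded aspect ratio gives more than $\epsilon_0=1/(4m)+O(m^{-2})$; (ii) we prove a sum-product estimate in $\mathbb F_p$ in which $p^\alpha$ explicit dilates force expansion by $p^{\alpha^{1/2+o(1)}}$; and (iii) we use it to show that an explicit choice of frequencies achieves $\epsilon_0=m^{-1}e^{-O(\sqrt{\log m})}$. Thus, the best gain for these rates is $\alpha^{1/2+o(1)}$ as $m\to\infty$.

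## 1 Introduction

A matrix $\Phi$ has the $(K,\delta)$-*restricted isometry property (RIP)* if
$$\big|\|\Phi x\|^2-\|x\|^2\big|\le\delta\|x\|^2$$
whenever $x$ has at most $K$ nonzero entries. Coherence arguments establish RIP only for $K$ up to about the square root of the number of rows. The first explicit matrices to pass this bottleneck are due to Bourgain et al. [2]. Given a prime $p$, a set $\mathcal A\subseteq\mathbb F_p$ of *rates* and a set $\mathcal B\subseteq\mathbb F_p$ of *frequencies*, they take the matrix $\Phi_{\mathcal A,\mathcal B}$ with columns
$$u_{a,b}:=\frac1{\sqrt p}\big(e_p(ax^2+bx)\big)_{x\in\mathbb F_p},\qquad a\in\mathcal A,\ b\in\mathcal B,$$
where $e_p(x):=e^{2\pi ix/p}$. Mixon [10] recast their proof as a general "machine" and applied it to the rates
$$\mathcal A:=\{x^2+Ux:1\le x\le L\},\qquad L:=\lfloor p^\alpha\rfloor,\quad U:=L^{4m-1},\quad\alpha:=\frac1{2m(4m-1)}.\tag{1}$$
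With $m=53{,}000{,}000$, he obtained $K=p^{1/2+\epsilon_0}$ for $\epsilon_0\approx4.4466\times10^{-24}$. The following quantity measures the room for improvement:

**Definition 1.** Take $\mathcal A$ as in (1). Let $\epsilon^*(m)$ be the supremum of all $\epsilon_0$ for which there are $\delta<1$ and sets $\mathcal B=\mathcal B(p)$ with $|\mathcal A||\mathcal B|/p\to\infty$ such that $\Phi_{\mathcal A,\mathcal B}$ is $(p^{1/2+\epsilon_0},\delta)$-RIP for all large $p$.

Two questions arise:

- How large can $\epsilon^*(m)$ be?
- Would ideal constants in the machine of [10] come close to it?

We show that for an absolute constant $C$ and all sufficiently large $m$,
$$\frac{e^{-C\sqrt{\log m}}}{m}\le\epsilon^*(m)\le\frac{2m+1}{2m(4m-1)},$$
and the lower bound comes from an explicit $\mathcal B$. The machine of [10] cannot certify more than $\alpha/8$, which is of order $m^{-2}$. The truth is therefore roughly the square root of that ceiling.

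The later refinements [3, 7] use the rates $\{1,\ldots,\lfloor p^\alpha\rfloor\}$ and reach $\epsilon_0\approx8.15\times10^{-8}$, again with a gain that is $O(\alpha)$. Kümmerle and Mixon [9] recently reached the exponent $2/3$ with unrelated matrices. We do not compete with that exponent, and we have not computed $C$. Our concern is how much sparsity a small set of chirp rates can support. To our knowledge, these are the first chirp matrices for which $K/\sqrt p$ is shown to exceed any prescribed power of $|\mathcal A|\approx p^\alpha$.

Section 2 introduces the techniques. Section 3 constructs $\mathcal B$ and proves an incidence bound for lines with slopes in $\mathcal A$. Section 4 converts these ingredients into the main result, and Section 5 proves the technical lemmas.

## 2 Preliminaries

Throughout, parameters such as $m$ are fixed first and $p$ is then taken sufficiently large. Implied constants are absolute, and matrices carry the Frobenius norm and inner product.

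### 2.1 From Chirps to Lines

The method of [2, 10] proves a small RIP constant at sparsity $\sqrt p$, and then multiplies both by a common factor. This cannot gain more than $\alpha$ in the exponent. Indeed, for $a\ne a'$ and $1\le j,j'\le\sqrt p/4$, the inner products $\langle u_{a,s+j},u_{a',s'+2(a-a')j'}\rangle$ equal $p^{-1/2}e_p(jj')$ up to row and column phases. Averaging over $s$ and $s'$ shows that the RIP constant at sparsity $\sqrt p$ is $\Omega(|\mathcal B|/p)$, which is $\Omega(p^{-\alpha})$ when $|\mathcal A||\mathcal B|\ge p$.

We will instead work directly above $\sqrt p$, using the familiar correspondence between chirp bases and lines in phase space (cf. [14]). For a $p\times p$ matrix $Y$, put
$$\widetilde Y(s,t):=\frac1{\sqrt p}\sum_{x\in\mathbb F_p}Y(x+s/2,\,x-s/2)\,e_p(-2tx).$$
The map $Y\mapsto\widetilde Y$ is unitary. It sends $u_{a,b+h}u_{a,b}^*$ to the function that equals $p^{-1/2}e_p((b+h/2)s)$ on the line
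$$\ell_{a,h}:=\{(s,as+h/2):s\in\mathbb F_p\}$$
and vanishes elsewhere. Writing $\hat y(s):=p^{-1/2}\sum_by(b)e_p(bs)$, we conclude that
$$Y=\sum_{b,h}y_h(b)\,u_{a,b+h}u_{a,b}^*\quad\Longrightarrow\quad|\widetilde Y(s,as+h/2)|=|\hat y_h(s)|.\tag{2}$$
As such, many rates can interact only at points that lie on many lines.

### 2.2 Tools from Additive Combinatorics

Let $E(A,B)$ count the solutions to $a+b=a'+b'$ with $a,a'\in A$ and $b,b'\in B$. We use the following facts about nonempty subsets of $\mathbb F_p$.

- **Standard inequalities** [13]. We have $E(A,B)^2\le E(A,A)E(B,B)$ and $|A+A|\le|A-A|^2/|A|$, as well as Ruzsa's triangle inequality $|A-B||D|\le|A-D||D-B|$.
- **Balog–Szemerédi–Gowers** [2, Corollary 1]. If $E(A,A)\ge|A|^3/Q$, then some $A'\subseteq A$ satisfies $|A'|\ge|A|/(20Q)$ and $|A'-A'|\le10^7Q^9|A|$.
- **Trilinear sums** [11, Theorem 1.1]. If $X_1,X_2,X_3\subseteq\mathbb F_p^*$ each have at most $n$ elements and $|w_i|\le1$, then
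$$\Big|\sum_{x_i\in X_i}w_1(x_1)w_2(x_2)w_3(x_3)e_p(x_1x_2x_3)\Big|=O(p^{1/4}n^{19/8}).\tag{3}$$

We also need a matrix version of the entropic Ruzsa distance [12]. Fix a nonempty $A\subseteq\mathbb F_p$. The *cost* of a matrix $M$ over $\mathbb F_p$ is
$$d(M):=H(Mx-y)-H(y),$$
where $H$ is Shannon entropy and all coordinates of $x$ and $y$ are independent and uniform on $A$. Equivalently, $d(M)$ is the mutual information between $x$ and $Mx-y$. Scalars are $1\times1$ matrices, and $M_{I,J}$ is the submatrix with rows $I$ and columns $J$.

**Lemma 1.**

(i) *Cost is nonnegative and additive over direct sums. It is unchanged by permuting rows or columns and by deleting zero rows or columns. It does not increase on passing to a submatrix.*

(ii) $d(MM')\le d(M)+d(M')$.

(iii) $d(M_{I\cup I',J\cap J'})+d(M_{I\cap I',J\cup J'})\le d(M_{I,J})+d(M_{I',J'})$. *In particular, a block matrix costs at most the sum of the costs of its blocks.*

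(iv) *Scalars satisfy $d(w)\le\log(|wA-A|/|A|)$ and $d(w+w')\le d(w)+d(w')+2d(1)$. If $w\ne0$, then $d(1/w)=d(w)$.*

*Proof.* Part (i) follows from independence, data processing, and the fact that conditioning reduces entropy.

For (ii), put $z':=M'x-x'$ and $z:=Mx'-y$, where $x'$ is a fresh random vector. Since $MM'x-y=Mz'+z$, data processing gives
$$d(MM')\le H(z,z')-H(z,z'\mid x)\le H(z)+H(z')-H(x',y)=d(M)+d(M').$$

For (iii), put $z:=Mx-y$. Then $d(M_{I,J})=H(z_I,x_{J^c})-(|I|+|J^c|)\log|A|$, and so the claim is the submodularity of entropy.

In (iv), the first and last claims are immediate. The second follows from $w+w'=(w\ \ w')\binom11$. ∎

Part (iii) bounds the cost of a $k\times k$ matrix by a sum of $k^2$ terms. The next lemma nearly replaces $k^2$ with $k$, and this is where our square root comes from.

**Lemma 2.** *For each $k\ge2$, the following holds whenever $L<p$ is sufficiently large in terms of $k$. Suppose $d(w)\le\Delta$ for all integers $|w|\le L$. Then every $k\times k$ integer matrix $M$ with entries in $[-\sqrt L,\sqrt L]$ satisfies*
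$$d(M)\le k\,e^{O(\sqrt{\log k})}\Delta.$$

## 3 The Matrix Construction

Set
$$\rho:=p^{-9\alpha/10},\qquad\Lambda:=p^{\alpha/10},\qquad c:=10^{-4}.$$

### 3.1 A New Choice of $\mathcal B$

We replace the digit-restricted set of [2, 10] with
$$\mathcal B:=\big\{b\in\mathbb F_p:\ b^4\bmod p\in\{1,\ldots,\lfloor\rho p\rfloor\}\big\}.\tag{4}$$
The Fourier coefficients of an interval have absolute sum $O(\log p)$, so the Gauss sum bound gives $|\mathcal B|=\rho p+O(\sqrt p\log p)$. The aspect ratio of $\Phi_{\mathcal A,\mathcal B}$ is therefore $(1+o(1))p^{\alpha/10}$. What we need from $\mathcal B$ is an uncertainty principle slightly beyond $\sqrt p$:

**Lemma 3.** *Suppose $\alpha\le10^{-4}$. Let $T\subseteq\mathbb F_p$ and the support of $y$ each have at most $p^{1/2+c}$ elements. If $y$ is supported on $\mathcal B$, then $\|\hat y1_T\|^2\le2\rho\|y\|^2$. If $y$ is supported on $\mathcal B\cap(\mathcal B-h)$ for some $h\ne0$, then $\|\hat y1_T\|^2\le2\rho^2\|y\|^2$.*

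### 3.2 What $\mathcal A$ Provides

In [2, 10], the set (1) is designed to make certain sums of reciprocals distinct. We exploit a different feature: $U$ is an $O(m)$th power of $L$, and $p$ is about an $O(m)$th power of $U$. This gives a sum-product estimate.

**Lemma 4.** *Take $m\ge2$, $L$ and $U$ as in (1), and $p^{1/5}\le|A|\le p^{4/5}$. If $d(w)\le\Delta$ for $w=U$ and for all integers $|w|\le L$, then*
$$\Delta\ge m^{-1}e^{-O(\sqrt{\log m})}\log p.$$
*In particular, one of these $w$ satisfies $|wA-A|\ge p^{m^{-1}e^{-O(\sqrt{\log m})}}|A|$.*

*Proof.* Put $t:=\lfloor\sqrt L\rfloor$ and $k:=9m$, so that $t^k\ge U$ and $U^k\ge p$. Expand any $w\in\{0,\ldots,p-1\}$ in base $U$, and then expand each digit in base $t$. This gives
$$w=(1,U,\ldots,U^{k-1})\,M\,(1,t,\ldots,t^{k-1})^\top,\qquad0\le M_{ij}<t.$$
By Lemma 1,
$$d(1,U,\ldots,U^j)\le d(1)+d(U)+d(1,U,\ldots,U^{j-1}).$$
Hence the row vector costs at most $2k\Delta$, and similarly for the column vector. Lemma 2 then gives $d(w)\le me^{O(\sqrt{\log m})}\Delta$ for every $w\in\mathbb F_p$.

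On the other hand, the collision probability of $wx-y$, averaged over $w$, is at most $|A|^{-2}+p^{-1}$. Thus some $w$ satisfies $d(w)\ge\frac15\log p-\log2$. ∎

Digit expansions were used for sums of dilates by Bukh [4]. A similar square root governs sums of transcendental dilates of real sets [5].

Our incidence argument will only show that certain cross-ratios of rates are cheap. The next lemma recovers the dilates we need from these.

**Lemma 5.** *Let $m$ be sufficiently large. Take distinct $a_0,a_1\in\mathcal A$, a set $\mathcal A'\subseteq\mathcal A\setminus\{a_0,a_1\}$ with $|\mathcal A'|\ge L^{1/20}$, and $a_*\in\mathcal A'$. Put $\psi(a):=(a-a_1)/(a-a_0)$. Then $U$ and each integer $|w|\le L$ can be obtained from $1$ and the elements $\psi(a)/\psi(a_*)$, $a\in\mathcal A'$, by $O(1)$ field operations in $\mathbb F_p$.*

Given a set of lines in $\mathbb F_p^2$, call a point *rich* if it lies on more than $\Lambda$ of them.

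**Lemma 6.** *There is an absolute constant $C_1$ such that the following holds for all sufficiently large $m$, with $\gamma:=m^{-1}e^{-C_1\sqrt{\log m}}$. Any $N$ lines with slopes in $\mathcal A$, where $p^{1/4}\le N\le p^{3/4}$, have at most $N^2p^{-\gamma}$ rich points.*

*Proof.* Put $Q:=p^\gamma$, so that $Q\ge L$ for large $m$. Write $X\lesssim Y$ for $X\le Q^{O(1)}Y$. Suppose there are more than $N^2/Q$ rich points. By pigeonhole, there are distinct slopes $a_0,a_1,a_2$ and a set $Z$ of at least $N^2/Q^4$ rich points, each of which lies on given lines of all three slopes.

Use the coordinates $\xi:=t-a_0s$ and $\zeta:=t-a_1s$. Then $Z\subseteq X_0\times X_1$ with $|X_0|,|X_1|\le N$, and the lines of slope $a\ne a_0,a_1$ are the level sets of $\zeta-\psi(a)\xi$. If the given lines of slope $a$ cover $n$ points of a product $A\times B$, then Cauchy–Schwarz gives
$$n^2\le N\,E(\psi(a)A,B)\le N\sqrt{E(A,A)E(B,B)}.\tag{5}$$

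Apply Balog–Szemerédi–Gowers repeatedly to partition each $X_i$ into pieces and a remainder. Each piece has size $\gtrsim N$ and difference set of size $\lesssim N$, and the remainder has energy at most $N^3/Q^{20}$. By (5) with $a=a_2$, at most $2N^2/Q^5$ points of $Z$ have a coordinate in a remainder. There are $\lesssim1$ pieces, so some product $A\times B$ of pieces contains a set $Z'$ of $\gtrsim N^2$ rich points.

Call a slope *popular* if its given lines cover at least $|Z'|/(2L)$ points of $Z'$. The other slopes together cover at most half of $Z'$. Any remaining point of $Z'$ shows that more than $\Lambda$ slopes are popular. Let $\mathcal A'$ consist of the popular slopes other than $a_0$ and $a_1$.

For $a\in\mathcal A'$, (5) gives $E(\psi(a)A,B)\gtrsim N^3$. Thus $\psi(a)A$ meets some translate of $B$ in a set $D$ of size $\gtrsim N$, and the triangle inequality gives
$$|\psi(a)A-B|\le|A-A||B-B|/|D|\lesssim N.$$
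Fixing $a_*\in\mathcal A'$, another application gives $|\psi(a)A-\psi(a_*)A|\lesssim N$.

With respect to $A$, the scalars $\pm1$ and $\psi(a)/\psi(a_*)$ therefore cost $O(\gamma\log p)$. By Lemmas 1 and 5, so do $U$ and all integers $|w|\le L$. Since $p^{1/5}\le|A|\le p^{3/4}$, this contradicts Lemma 4 once $C_1$ and $m$ are large. ∎

## 4 The Main Result

We first give general sufficient conditions for RIP, in the spirit of the machine in [10].

**Theorem 1.** *Fix constants $\alpha,\gamma,\epsilon>0$ such that*
$$\alpha\le\epsilon\le\gamma/10,\qquad\gamma\le1/4,\qquad\epsilon^2<c\alpha/640,$$
*and define $\rho$ and $\Lambda$ as in Section 3. Suppose that for all large $p$, the sets $\mathcal A,\mathcal B\subseteq\mathbb F_p$ have the following properties:*

(a) *$|\mathcal A|\le p^\alpha$, and $\mathcal A$ satisfies the conclusion of Lemma 6 with this $\gamma$.*

(b) *$\mathcal B$ satisfies the conclusion of Lemma 3.*

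*Then $\Phi_{\mathcal A,\mathcal B}$ is $(p^{1/2+\epsilon},p^{-\alpha/20})$-RIP for all large $p$.*

Before the proof, we describe its structure. Write $L:=|\mathcal A|$, $R:=p^\epsilon\ge L$ and $K:=R\sqrt p$. Note that the hypotheses force $\epsilon<c/640$. Fix a set of at most $K$ columns. Let $S_a\subseteq\mathcal B$ be the frequencies it uses at rate $a$, and put $P_a:=\sum_{b\in S_a}u_{a,b}u_{a,b}^*$.

Let $\mathcal H$ be the Hilbert space of tuples $Y=(Y_a)_{a\in\mathcal A}$ of matrices with $Y_a=P_aY_aP_a$. Define $\Gamma\colon\mathcal H\to\mathcal H$ by
$$(\Gamma Y)_a:=\sum_{a'\ne a}P_aY_{a'}P_a.$$
This operator is self-adjoint, has operator norm at most $L$, and preserves positive semidefinite tuples.

Give the line $\ell=\ell_{a,h}$ the weight $r(\ell):=|S_a\cap(S_a-h)|$, and ignore lines of weight zero. For $Y\in\mathcal H$, let $Y_\ell$ be the restriction of $\widetilde{Y_a}$ to $\ell$. By (2), this decomposes $\mathcal H$ orthogonally, and
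$$\sum_\ell r(\ell)\le R^2p,\qquad|Y_\ell(z)|^2\le\frac{r(\ell)}p\|Y_\ell\|^2\quad(z\in\ell).\tag{6}$$
Call $\ell$ *heavy* if $r(\ell)\ge p^{1/2-c/2}$, and let $\Pi$ be the projection onto the heavy lines. There are few enough heavy lines for hypotheses (a) and (b) to apply:

**Lemma 7.** *The operator norm of $\Pi\Gamma\Pi$ is at most $\lambda:=p^{-6\alpha/5}$.*

The remaining lines are too numerous for an incidence bound. However, positivity allows us to test $\Gamma$ on the iterates of $(P_a)_a$, and these need many steps to leave the heavy lines.

*Proof of Theorem 1.* Define $\|Y\|_*^2:=\sum_\ell\|Y_\ell\|^2/r(\ell)$. The component $(\Gamma Y)_\ell$ has $r(\ell)$ coefficients in the basis $u_{a,b+h}u_{a,b}^*$. Each is an inner product with a function of modulus $p^{-1/2}$ on $\ell$, and so
$$\frac{\|(\Gamma Y)_\ell\|^2}{r(\ell)}\le\frac1p\Big(\sum_{\ell'\nparallel\ell}|Y_{\ell'}(\ell\cap\ell')|\Big)^2.\tag{7}$$
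Apply Cauchy–Schwarz with weights $r(\ell')$ and sum over $\ell$. Each point lies on at most $L$ lines, so (6) gives
$$\|\Gamma Y\|_*^2\le LR^2\|Y\|_*^2\le R^4\|Y\|_*^2.$$

Put $Y^0:=(P_a)_a$ and $Y^j:=\Gamma^jY^0$. The tuple $Y^0$ is carried by at most $L$ lines and satisfies $\|Y^0\|^2\le K$. Thus (7) gives $\|Y^1\|_*^2\le L^2K/p\le R^3p^{-1/2}$. Since $r(\ell)\le K$, it follows that
$$\|Y^1\|\le R^2,\qquad\|(I-\Pi)Y^j\|\le p^{1/4-c/4}\|Y^j\|_*\le R^{2j}p^{-c/4}\quad(j\ge1).$$
Combining this with Lemma 7, we get
$$\|Y^{j+1}\|\le\lambda\|Y^j\|+L\|(I-\Pi)Y^j\|+\|(I-\Pi)Y^{j+1}\|\le\lambda\|Y^j\|+2R^{2j+2}p^{-c/4}.$$
Take $J:=\lfloor40\epsilon/\alpha\rfloor$. Then $4J\epsilon<c/4$, and also $\lambda\ge R^{-2}$. Hence for large $p$,
$$\|Y^{J+1}\|\le\lambda^JR^2+2JR^{2J+2}p^{-c/4}\le2R^4\lambda^{J+1}\le(p^{\alpha/10}\lambda)^{J+1}.\tag{8}$$

Now let $x$ be a unit vector supported on our columns, and put $v_a:=\sum_bx_{a,b}u_{a,b}$. Define $X_a:=v_av_a^*/\|v_a\|$, with $X_a:=0$ if $v_a=0$. Then $\|X\|=1$ and $0\preceq X_a\preceq P_a$. Since $\Gamma$ preserves this order, $\|\Gamma^{J+1}X\|\le\|Y^{J+1}\|$. The spectral theorem, Jensen's inequality and (8) give
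$$\langle\Gamma X,X\rangle\le\|\Gamma^{J+1}X\|^{1/(J+1)}\le p^{-11\alpha/10}.$$
Finally, applying Cauchy–Schwarz over the nonzero $v_a$'s,
$$\big|\|\Phi x\|^2-1\big|^2=\Big|\sum_{a\ne a'}\langle v_a,v_{a'}\rangle\Big|^2\le\Big(\sum_a\|v_a\|\Big)^2\sum_{a\ne a'}\frac{|\langle v_a,v_{a'}\rangle|^2}{\|v_a\|\|v_{a'}\|}\le L\langle\Gamma X,X\rangle\le p^{-\alpha/10}.\quad∎$$

**Theorem 2.** *Take $\mathcal A$ as in (1).*

(i) *There are absolute constants $C$ and $m_0$ such that the following holds for every $m\ge m_0$ and all large $p$. With $\mathcal B$ as in (4), the matrix $\Phi_{\mathcal A,\mathcal B}$ has $(1+o(1))p^{1+\alpha/10}$ columns and is $(p^{1/2+\epsilon_0},p^{-\alpha/20})$-RIP for $\epsilon_0=m^{-1}e^{-C\sqrt{\log m}}$.*

(ii) *For every $m\ge2$, all large $p$, and every $\mathcal B$ with $|\mathcal A||\mathcal B|\ge45p$, the matrix $\Phi_{\mathcal A,\mathcal B}$ is not $(p^{1/2+(2m+1)\alpha},\delta)$-RIP for any $\delta<1$.*

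*Proof.* For (i), take $\gamma$ from Lemma 6 and $\epsilon:=\gamma/10$. Since $\alpha\sim1/(8m^2)$, the numerical hypotheses of Theorem 1 hold for large $m$. Lemmas 6 and 3 supply (a) and (b).

For (ii), we test against an interval, as Ambainis [1] did for consecutive rates. Every rate is an integer in $[1,2LU]$. Put
$$n:=\big\lfloor\sqrt{p/(40LU)}\big\rfloor,\qquad I:=\{0,\ldots,\lfloor p/(20n)\rfloor\}.$$
By averaging, some translate $s+I$ contains at least $|\mathcal B|/(20n)$ members of $\mathcal B$. Define the unit vector $f(x):=n^{-1/2}e_p(sx)1_{[1,n]}(x)$.

For $a\in\mathcal A$, $b\in I$ and $1\le x\le n$, we have $0\le(ax^2+bx)/p\le1/10$. Therefore
$$|\langle f,u_{a,s+b}\rangle|^2\ge\cos^2(\pi/10)\,n/p\ge0.9\,n/p.$$
The columns with frequencies in $s+I$ thus form a submatrix whose squared operator norm is at least $0.045\,L|\mathcal B|/p>2$. The number of these columns is at most $L|I|\le\sqrt{pL^3U}\le p^{1/2+(2m+1)\alpha}$. ∎

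To compare with [10], let $\gamma'$ denote the energy exponent in hypothesis (b) of that machine. Its output satisfies $\epsilon_0<\gamma'/8$. Applying the hypothesis to $\mathcal B$ itself, the bounds $E(\mathcal B,\mathcal B)\ge|\mathcal B|^4/p$ and $|\mathcal B|\ge p^{1-\alpha}$ force $\gamma'\le\alpha$. The ceiling $\alpha/8$ therefore survives any improvement in the sum-product constant.

At $m=53{,}000{,}000$, part (ii) says that no analysis and no choice of frequencies can give $\epsilon_0>4.72\times10^{-9}$. We do not know whether the factor $e^{-C\sqrt{\log m}}$ in part (i) can be removed, nor whether the original frequency set of [10] performs as well as (4).

## 5 Proofs of Technical Lemmas

### 5.1 Proof of Lemma 2

The idea is borrowed from Flanders [6]: in a linear space of low-rank matrices, one matrix of maximal rank controls all the others. We treat cost as a rank, and we compare costs using Toom–Cook interpolation.

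Let $F(n,T)$ be the largest cost of an $n\times n$ integer matrix with entries in $[-T,T]$. We claim that for $q\ge2$, $T\le L$, and $L$ large in terms of $q$,
$$F\big(qn,\,T/(q+2)^{n^2}\big)\le3qF(n,T)+20nq^3\Delta.\tag{9}$$

Since $0\le F(n,\cdot)\le n^2\Delta$ on $[0,L]$, some $T'=T/(q+2)^i$ with $1\le i\le n^2$ satisfies
$$F(n,(q+2)T')\le F(n,T')+\Delta.$$
Let $M_0$ attain $r:=F(n,T')$, and let $M$ be any $n\times n$ integer matrix with entries in $[-T',T']$. Then $d(M_0+zM)\le r+\Delta$ for $z=0,\ldots,q+1$.

Let $B_j$ be the $j\times j$ block matrix with $M_0$ on the diagonal and $M$ just below it. Put $f(j):=d(B_j)$, with $f(0):=0$. The matrix $B_{q+1}$ multiplies a vector polynomial of degree at most $q$ by $M_0+zM$ and drops the top coefficient. Evaluating at $z=0,\ldots,q+1$ and interpolating gives
$$B_{q+1}=(V'\otimes I_n)\,\operatorname{diag}(M_0+zM)_{z=0}^{q+1}\,(V\otimes I_n),$$
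where $V$ and $V'$ are rational matrices that depend only on $q$. For large $L$, each of their entries costs at most $2\Delta$. Hence
$$f(q+1)\le(q+2)(r+\Delta)+4n(q+2)^2\Delta\le(q+2)r+20nq^2\Delta.$$

Next, apply Lemma 1(iii) to $B_{j+1}$. Take $I$ and $J$ to be all block indices, $I'=\{1,\ldots,j\}$ and $J'=\{2,\ldots,j+1\}$. After deleting zero rows and columns, this reads $2f(j)\le f(j+1)+f(j-1)$. So $f$ is convex, and since $f(1)=r$, we have $f(q+1)\ge r+q(f(2)-r)$. Comparing the two bounds on $f(q+1)$ gives
$$f(2)-2r\le r/q+20nq\Delta.\tag{10}$$

For a matrix $G$ made of $i\times j$ blocks of size $n\times n$, define
$$e(G):=d\begin{pmatrix}I_j\otimes M_0&0\\G&I_i\otimes M_0\end{pmatrix}-(i+j)r.$$
For a single block $M$, this is the left-hand side of (10).

The function $e$ is subadditive when the block rows of $G$ are split into two groups. To see this, apply Lemma 1(iii) with all columns, and with two row sets that each consist of one group together with the upper rows. Their intersection costs $jr$, and the multiples of $r$ cancel. Likewise, $e$ is subadditive over block columns: use all rows, and two column sets that share the right-hand columns, which cost $ir$.

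For any $qn\times qn$ integer matrix $G$ with entries in $[-T',T']$, we conclude that
$$d(G)\le2qr+e(G)\le2qr+q^2(r/q+20nq\Delta).$$
This proves (9).

Iterating (9) from $F(1,L)\le\Delta$ gives $F(q^j,L/D)\le11q^2(3q)^j\Delta$, where $D$ depends only on $q$ and $j$. Take $q:=\lceil e^{\sqrt{\log k}}\rceil$ and $j:=\lceil\sqrt{\log k}\rceil$. Then $k\le q^j\le ke^{O(\sqrt{\log k})}$, and $L/D\ge\sqrt L$ for large $L$. Padding the given matrix with zeros completes the proof. ∎

### 5.2 Proof of Lemma 3

Assume $\|y\|=1$. Enlarge $T$ and choose $S\supseteq\operatorname{supp}y$ so that $|S|=|T|=n:=\lfloor p^{1/2+c}\rfloor$. Put $D:=n^2/p\le p^{2c}$ and $\eta:=p^{-1/400}$. Let $k,k_1,k_2$ be independent, each distributed as the difference of two independent uniform members of $S$. Define
$$w(s):=\mathbb E_{s'\in T}\big|\mathbb E_{b\in S}\,e_p(b(s-s'))\big|^2=\mathbb E_k\,\kappa(k)e_p(-ks),\qquad\kappa(k):=\mathbb E_{s'\in T}\,e_p(ks').$$

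Split $T$ into $T_0:=\{s\in T:w(s)<\eta\}$ and $T_1:=T\setminus T_0$. The rows of the $T_0\times S$ Fourier submatrix have a Gram matrix whose squared Frobenius norm is at most $(n/p)^2\sum_{s\in T_0}nw(s)\le D^2\eta$. Hence
$$\|\hat y1_{T_0}\|^2\le D\sqrt\eta\le p^{-0.001}.\tag{11}$$

Define $g$ by $\hat g=\hat y1_{T_1}$. Then $\|g\|\le1$ and $|\hat g|^2\le n/p$. Since $1_{T_1}\le w/\eta$, every vector $\phi$ satisfies
$$|\langle\phi,g\rangle|^2\le\frac1\eta\sum_sw(s)|\hat\phi(s)|^2\le\frac1\eta\,\mathbb E_k\Big|\sum_b\phi(b+k)\overline{\phi(b)}\Big|.\tag{12}$$

This allows Weyl differencing. Let $\omega_j(\xi)\le1$ be the maximum of
$$\Big|\sum_be_p(f(b))\,g(b+v)\overline{g(b)}\Big|$$
over all $v\in\mathbb F_p$ and all polynomials $f(b)=\xi b^j+(\text{lower terms})$. Applying (12) to $\phi(b)=e_p(f(b))g(b+v)$ gives
$$\omega_j(\xi)^2\le\eta^{-1}\,\mathbb E_k\,\omega_{j-1}(j\xi k)\qquad(j\ge2).$$
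At the bottom of this recursion, Parseval's identity gives
$$\omega_1(\xi)\le\sum_s|\hat g(s+\xi)||\hat g(s)|\le\frac n{p\eta}\sum_{s\in T}w(s+\xi)=\frac D\eta\,\mathbb E_k|\kappa(k)|^2e_p(-k\xi).$$
Combining these with Jensen's inequality, we have for $\xi\ne0$ that
$$\omega_3(\xi)^4\le D\eta^{-4}\,\mathbb E\,|\kappa(k)|^2e_p(-6\xi kk_1k_2).$$

Condition on the subtracted element in each of $k,k_1,k_2$. The expectation is then a normalized trilinear sum over three sets of size $n$. By (3), it is $O(p^{1/4}n^{-5/8}+1/n)=O(p^{-1/16})$, where the $1/n$ accounts for zeros. Thus $\omega_3(\xi)=O(p^{-0.013})$. Since $k=0$ with probability $1/n$, one more step gives $\omega_4(\xi)=O(p^{-0.005})$ for $\xi\ne0$.

Let $(\mathcal B',\rho')$ be $(\mathcal B,\rho)$ or $(\mathcal B\cap(\mathcal B-h),\rho^2)$, as appropriate. For $h\ne0$ and $(\xi,\xi')\ne(0,0)$, the polynomial $\xi b^4+\xi'(b+h)^4$ has degree $3$ or $4$. Expanding the interval in (4) in characters therefore writes $1_{\mathcal B'}$ as a constant at most $\rho'$, plus phases of degree $3$ or $4$ whose coefficients have absolute sum $O(\log^2p)$. Since $y$ is supported on $\mathcal B'$,
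$$\|g\|^4=|\langle y,g\rangle|^2\le\|g1_{\mathcal B'}\|^2\le\rho'\|g\|^2+p^{-0.004}.$$
So $\|g\|^2\le\rho'+p^{-0.002}$. Adding (11) gives $\|\hat y1_T\|^2\le\rho'+2p^{-0.001}\le2\rho'$. ∎

### 5.3 Proof of Lemma 5

We first work in $\mathbb Q(u)$, with an indeterminate $u$ in place of $U$. Write $a(x):=x^2+ux$ and $a_0=a(x_0)$, and let $X\subseteq\{1,\ldots,L\}$ index $\mathcal A'$. The given elements have the form
$$\phi_x=\kappa+\frac\mu{a(x)-a_0}\qquad(x\in X)$$
for some $\kappa,\mu\in\mathbb Q(u)$ with $\mu\ne0$. Call an element *computable* if $O(1)$ field operations produce it from $1$ and the $\phi_x$'s.

*Step 1: $\kappa$ is computable.* A *relation* is a nonzero $e\in\{0,\pm1\}^X$ with at most $160$ nonzero entries such that
$$\sum_xe_x=\sum_xe_xx=\sum_xe_xx^2=0.$$
Every subset of $X$ of size at least $|X|/4$ supports a relation. Indeed, it has $\Omega(L^4)$ subsets of size $80$, whereas $(\sum x,\sum x^2)$ takes only $O(L^3)$ values on them.

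For a relation $e$, let $G_e(z)$ be the numerator of $\sum_xe_x/(z-\phi_x)$ over the denominator $\prod_{e_x\ne0}(z-\phi_x)$. This is a nonzero polynomial of degree less than $160$ with computable coefficients. Also, $G_e(\kappa)=0$ because $\sum_xe_x(a(x)-a_0)=0$.

We claim that the $G_e$'s have no other common root. Any $z\ne\kappa$ in the algebraic closure of $\mathbb C(u)$ can be written as $z=\kappa+\mu/(v-a_0)$. View the elements $f_x:=a(x)-v$ as meromorphic functions on the compact Riemann surface with function field $\mathbb C(u,v)$. We have
$$f_x-f_{x'}=(x-x')(u+x+x').$$
So at most one $f_x$ is constant, and we discard that $x$. For each remaining $x$, choose a zero of $f_x$. By the same identity, at most one other $f_{x'}$ vanishes there, and if there is one, we join $x$ to $x'$.

Each vertex contributes at most one edge, so the resulting graph is $3$-colorable. Hence some independent set supports a relation $e$. The function $\sum_xe_x/f_x$ has a pole at the chosen zero of each $f_x$ with $e_x\ne0$, and so it is nonzero. Using $\sum_xe_x=0$, we find that
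$$\sum_x\frac{e_x}{z-\phi_x}=\frac{(v-a_0)^2}\mu\sum_x\frac{e_x}{f_x}\ne0,$$
as claimed.

Now take one relation, and for each root $z\ne\kappa$ of its polynomial, take another whose polynomial does not vanish at $z$. These $O(1)$ polynomials have monic greatest common divisor $(z-\kappa)^j$ for some $1\le j<160$. Euclid's algorithm shows that its coefficient $-j\kappa$ is computable, and hence so is $\kappa$.

*Step 2: the integers $|w|\le L$ are computable.* We use a quotient-set argument in the style of Glibichuk and Konyagin [8]. By Step 1, the members of
$$D_0:=\{1/(\phi_x-\kappa):x\in X\}=\{(a(x)-a_0)/\mu:x\in X\}$$
are computable. Given $D_i$, consider the quotients $(d_1-d_2)/(d_3-d_4)$ with $d_1,\ldots,d_4\in D_i$ and $d_3\ne d_4$. If these include $1,\ldots,L$, we stop. Otherwise, let $w$ be the least missing positive integer. Then $w-1$ is such a quotient, so $w$ is computable from $D_i$. Put $D_{i+1}:=D_i+wD_i$, which has exactly $|D_i|^2$ members.

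Thus $|D_i|\ge L^{2^i/20}$. On the other hand, $\mu D_i$ consists of linear polynomials in $u$ with integer coefficients of size at most $(2L)^iL^2$. For large $L$, these facts are incompatible at $i=10$. The process therefore stops within ten steps.

*Step 3: $u$ is computable.* For distinct $x,x'\in X$, the ratio of the corresponding members of $D_0$ is
$$\frac{x-x_0}{x'-x_0}\cdot\frac{u+x+x_0}{u+x'+x_0}.$$
By Step 2, we can solve this for $u$ with $O(1)$ further operations.

*Step 4: specializing to $\mathbb F_p$.* Carry out these computations with unreduced fractions. All numerators and denominators are integer polynomials of degree $O(1)$ with coefficients of size $L^{O(1)}$. Recall that $U=L^{4m-1}$ and $p\ge U^{2m}$. For $m$ larger than an absolute constant, any nonzero such polynomial $G$ therefore satisfies $0<|G(U)|<p$. So the same computations run in $\mathbb F_p$ at $u=U$ without dividing by zero. ∎

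### 5.4 Proof of Lemma 7

In this proof, all lines are heavy. By (6), there are at most $R^2p^{1/2+c/2}\le p^{1/2+c}$ of them. Sort them into at most $\log_2p$ classes of the form $t\le r(\ell)<2t$, where $p^{1/2-c/2}\le t\le K$. Such a class has at most $N_t:=R^2p/t$ lines, and $\sqrt p\le N_t\le p^{3/4}$.

Every nonempty subfamily of a class contains a line with at most $LN_tp^{-\gamma}$ of that subfamily's rich points. If the subfamily has at least $p^{1/4}$ lines, this follows from hypothesis (a) by averaging, since each point lies on at most $L$ lines. Otherwise, every line has fewer than $p^{1/4}\le N_tp^{-\gamma}$ rich points.

Remove such a line $\ell$, let $E_\ell$ be the set of its rich points at that moment, and repeat until the class is empty. Then each point lies in at most $\Lambda$ of the sets $\ell\setminus E_\ell$ from this class, because it was not rich when the first of those lines was removed. Finally, add the origin to $E_\ell$ whenever $\ell$ passes through it.

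Take a unit vector $Y=\Pi Y$. By (6),
$$\|Y_\ell1_{E_\ell}\|^2\le2LN_tp^{-\gamma}\cdot\frac{2t}p\,\|Y_\ell\|^2\le4R^{-7}\|Y_\ell\|^2.\tag{13}$$
For families of functions on lines, define
$$W(f,g):=\sum_z\sum_{\substack{\ell,\ell'\ni z\\\ell\ne\ell'}}|f_\ell(z)||g_{\ell'}(z)|.$$
Then $W(f,g)\le L\|f\|\|g\|$ and $|\langle\Gamma Y,Y\rangle|\le W(Y,Y)$.

Let $T_\ell$ be the set of points of $\ell$ that lie on another heavy line, so that $|T_\ell|\le p^{1/2+c}$. Only these points contribute to $W$. Putting $g_\ell:=Y_\ell1_{T_\ell\setminus E_\ell}$, we obtain from (13) that
$$W(Y,Y)\le W(g,g)+4R^{-5/2}.$$

Write $g=g^0+g^1$, where $g^0$ is carried by the lines $\ell_{a,0}$ and $g^1$ by the others. By (2) and hypothesis (b), $\|g^0\|^2\le2\rho$ and $\|g^1\|^2\le2\rho^2$. The lines $\ell_{a,0}$ meet only at the origin, which we removed, so $W(g^0,g^0)=0$. At most $\Lambda\log_2p$ of the $g_\ell$'s are nonzero at any point, and therefore
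$$W(g,g)\le\Lambda\log_2p\,\big(2\|g^0\|\|g^1\|+\|g^1\|^2\big)\le6\Lambda\rho^{3/2}\log_2p=6p^{-5\alpha/4}\log_2p.$$
For large $p$, it follows that $|\langle\Gamma Y,Y\rangle|\le p^{-6\alpha/5}$. Since $\Pi\Gamma\Pi$ is self-adjoint, this proves the lemma. ∎

## References

1. A. Ambainis, Limits on entropic uncertainty relations for 3 and more MUBs, arXiv:0909.3720.
2. J. Bourgain, S. J. Dilworth, K. Ford, S. Konyagin, D. Kutzarova, Explicit constructions of RIP matrices and related problems, Duke Math. J. 159 (2011) 145–185.
3. J. Bourgain, S. J. Dilworth, K. Ford, S. Konyagin, D. Kutzarova, Breaking the $k^2$ barrier for explicit RIP matrices, Proc. STOC (2011) 637–644.
4. B. Bukh, Sums of dilates, Combin. Probab. Comput. 17 (2008) 627–639.
5. D. Conlon, J. Lim, Sums of transcendental dilates, Bull. London Math. Soc. 55 (2023) 2400–2406.
6. H. Flanders, On spaces of linear transformations with bounded rank, J. London Math. Soc. 37 (1962) 10–16.
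7. K. Ford, D. Kutzarova, G. Shakan, Explicit RIP matrices: an update, arXiv:2108.01794.
8. A. A. Glibichuk, S. V. Konyagin, Additive properties of product sets in fields of prime order, CRM Proc. Lecture Notes 43 (2007) 279–286.
9. C. Kümmerle, D. G. Mixon, Explicit restricted isometries with $k=m^{2/3-o(1)}$, arXiv:2611.14475.
10. D. G. Mixon, Explicit matrices with the restricted isometry property: Breaking the square-root bottleneck, arXiv:1403.3427.
11. G. Petridis, I. E. Shparlinski, Bounds of trilinear and quadrilinear exponential sums, J. Anal. Math. 138 (2019) 613–641.
12. T. Tao, Sumset and inverse sumset theory for Shannon entropy, Combin. Probab. Comput. 19 (2010) 603–639.
13. T. Tao, V. H. Vu, Additive Combinatorics, Cambridge U. Press, 2006.
14. W. K. Wootters, A Wigner-function formulation of finite-state quantum mechanics, Ann. Physics 176 (1987) 1–21.
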